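# When Does the Sharma–Parhi Method Have Order Six? A Classification of Planar Systems and of Convex Potentials in Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-step method studied by Sharma and Parhi has order six for scalar equations, but on systems it can have order five. We ask for which operators $F$ its one-step error on $F(x)=c$ is of order six for every right-hand side $c$. Associativity of the product $F'(x)^{-1}F''(x)$ is sufficient but not necessary, and we find all exceptions in two settings. For planar $C^4$ operators with invertible derivative, they form four explicit families of triangular systems. For gradients of smooth functions of three variables with positive definite Hessian, they come from powers of a quadratic form and three limiting cases. Both classifications are local and hold on a dense open subset of the set where associativity fails. For such gradients in any dimension $m\ge2$, we prove that order six for every right-hand side forces each direction to lie in a plane of zero curvature of the Hessian metric.

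**Keywords:** three-step method; convergence order; associativity; Weierstrass function; Hessian metric

**MSC:** 65H10; 65J15; 53B20

## 1. Introduction

Consider the family of equations
$$F(x)=c, \tag{1}$$
where $F:\Omega\subset\mathbb B_0\to\mathbb B$ acts between real Banach spaces, $\Omega$ is open and $c\in F(\Omega)$. Behl, Argyros, Mallawi and Alharbi [1] studied the following method of Sharma and Parhi [2] (see also [3]):
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}(F(x_n)-c),\\
z_n&=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}(F(x_n)-c),\\
x_{n+1}&=z_n-\big(\tfrac72I-4M_n+\tfrac32M_n^2\big)F'(x_n)^{-1}(F(z_n)-c),
\end{aligned}\tag{2}$$
where $M_n=F'(x_n)^{-1}F'(y_n)$. Its first two substeps are the method of Weerakoon and Fernando [4]. We say that (2) has *order six at* $x_*$ if, for $c=F(x_*)$,
$$\|x_1-x_*\|=O(\|x_0-x_*\|^6)\quad\text{as }x_0\to x_*.$$

**Motivation.** Method (2) is described in [1] as a sixth-order method, yet the computational orders reported there range from $5.10$ to $6.22$. Lack of smoothness is not the cause. Take
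$$F(s,t)=\Big(\frac st+t^k,\ \frac1t\Big),\qquad t>0. \tag{3}$$
For $k=-1$, $k=0$ and $k=13$ the order is six at every point. For every other real $k$ it is exactly five at every point (Example 1). This raises the question of which operators give order six for every right-hand side.

**Novelty.** We answer the question for planar operators (Theorem 1) and for convex potentials in three variables (Theorem 3). We also give a curvature obstruction for convex potentials in every dimension $m\geq 2$ (Theorem 2). The difficulty is that the fifth-order error term contains $F'''$, which can cancel it at any single point, whatever $F''$ is. The restrictions arise only from the compatibility of an overdetermined differential system.

The closest earlier work is as follows. The papers [1,2] concern conditions for convergence of (2). The error of the second substep is known; see [5]. Different orders on scalar and vector problems are familiar for Runge–Kutta methods [6]. The associative case below belongs to the theory of the oriented associativity equations [7] and, for gradients, of flat Hessian metrics [8]. We know of no earlier classification of the remaining cases.

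Section 2 derives the error equation. Sections 3 and 4 contain the main results. Examples and conclusions follow in Sections 5 and 6.

## 2. Local Analysis

We use two conditions.

- $(H_1)$ $F$ is of class $C^4$, and $F'(x)$ is invertible for each $x\in\Omega$.
- $(H_2)$ Method (2) has order six at each point of $\Omega$.

Both are invariant under *affine equivalence* $F\mapsto A\circ F\circ B$, where $A,B$ are invertible affine maps. At each $x\in\Omega$ define a commutative product by
$$uv=L_uv=F'(x)^{-1}F''(x)(u,v).$$
Write $e^2=ee$ and $e^3=ee^2$, and set
$$T(e)=F'(x)^{-1}F'''(x)(e,e,e),\qquad S(e)=T(e)+3e^3,\qquad J_e=L_{e^2}-L_e^2.$$
Then $J_ev=[L_v,L_e]e$, so $J_ee=0$. The product is associative if and only if all the $L_u$ commute. Let $\Omega_0$ be the open set on which it is **not** associative.

**Lemma 1.** *Under $(H_1)$, with $e=x_0-x_*$ and all coefficients evaluated at $x_*$,*
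$$x_1-x_*=\tfrac1{24}J_eS(e)+O(\|e\|^6). \tag{4}$$

**Proof.** We may take $x_*=0$, $c=0$ and $F'(0)=I$. Write $O_k$ for $O(\|e\|^k)$. Taylor's formula gives $y_0=\frac12e^2+O_3$ and $F'(y_0)=I+\frac12L_{e^2}+O_3$. Hence
$$\big(F'(e)+F'(y_0)\big)z_0=F'(e)e+F'(y_0)e-2F(e)=\tfrac16T(e)+\tfrac12e^3+O_4.$$
Thus $z_0=\frac1{12}S(e)+O_4$ and $F(z_0)=z_0+O_6$.

Put $N=I-M_0=L_e+O_2$. The weight in the third substep is
$$W=I+N+\tfrac32N^2=M_0^{-1}+\tfrac12L_e^2+O_3.$$
Therefore
$$WF'(e)^{-1}=F'(y_0)^{-1}+\tfrac12L_e^2+O_3=I-\tfrac12J_e+O_3,$$
and $x_1=\frac12J_ez_0+O_6$. □

So $(H_2)$ says that $J_eS(e)=0$ for all $x$ and $e$. This is automatic outside $\Omega_0$. By continuity, it suffices to check it on a dense subset of $\Omega_0$.

## 3. Planar Analysis

Assume $(H_1)$ with $\mathbb B_0=\mathbb B=\mathbb R^2$. Write $x=(s,t)$, and let $\partial_e$ denote differentiation in $x$ along a constant vector $e=(e_1,e_2)$. Set
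$$K=[L_{(1,0)},L_{(0,1)}],\qquad \Delta=\det F',\qquad P(x,e)=\Delta^3\det\big(F'e,F''(e,e)\big)=\Delta^4\det(e,e^2).$$
We have $\partial_e\Delta=\Delta\operatorname{tr}L_e$. The Cayley–Hamilton theorem gives $\det(e,e^3)=\operatorname{tr}L_e\cdot\det(e,e^2)$. Together with $[L_v,L_e]=\det(v,e)K$, these yield
$$\partial_eP(x,e)=\Delta^4\det(e,S(e)),\qquad J_eS(e)=-\Delta^{-4}\,\partial_eP(x,e)\,Ke. \tag{5}$$
Consequently, $(H_2)$ is equivalent to
$$\partial_eP(x,e)=0\quad\text{for all }e \tag{6}$$
on $\Omega_0=\{K\ne0\}$.

The next identity is classical in the theory of Schwarzian derivatives in several variables [9].

**Lemma 2.** *Let $G$ be a planar local diffeomorphism, real of class $C^3$ or holomorphic. Put*
$$\Gamma_G=G'^{-1}G'',\qquad \nu=(\det G')^{-1/3},\qquad \Pi_G(e,e)=\Gamma_G(e,e)+2\nu^{-1}(\partial_e\nu)e.$$
*Then the symmetric bilinear map $\Pi=\Pi_G$ satisfies $\operatorname{tr}\Pi(e,\cdot)=0$, and*
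$$\nu''(e,e)=\nu'\,\Pi(e,e)+\nu\big(\operatorname{tr}(\Pi(e,\cdot)^2)-\operatorname{div}_x\Pi(e,e)\big). \tag{7}$$

**Proof.** Use the product notation for $\Gamma_G$, and let $\sigma=d\nu/\nu$. Then $\operatorname{tr}L_e=-3\sigma(e)$ and $L_ew=\Pi(e,w)-\sigma(e)w-\sigma(w)e$. This gives the first assertion, and also
$$\operatorname{tr}L_e^2=\operatorname{tr}(\Pi(e,\cdot)^2)-2\sigma(\Pi(e,e))+5\sigma(e)^2.$$
The expression $\partial_w(uv)+w(uv)=G'^{-1}G'''(u,v,w)$ is symmetric. Taking the trace in $w$, we get
$$\operatorname{div}_x e^2+\operatorname{tr}L_{e^2}=\partial_e\operatorname{tr}L_e+\operatorname{tr}L_e^2.$$
Substitution gives (7), since $\nu''(e,e)/\nu=\partial_e\sigma(e)+\sigma(e)^2$. □

Note that a trace-free $\Pi$ is determined linearly by the cubic form $\det(e,\Pi(e,e))$.

**Lemma 3.** *Suppose that (6) holds on a disc. Then $P$ is a homogeneous cubic polynomial with constant coefficients in $e_1$, $e_2$ and $se_2-te_1$. Moreover, $F$ is real analytic on the disc.*

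**Proof.** Write $P=\sum a_ke_1^{3-k}e_2^k$. Equation (6) reads $\partial_sa_k+\partial_ta_{k-1}=0$ for $0\le k\le4$, with $a_{-1}=a_4=0$. Hence $\partial_s^4a_k=\partial_t^4a_k=0$ as distributions, and the $a_k$ are polynomials.

By (6), $P(s,t,e)=P(0,t-se_2/e_1,e)$. So $e_1^NP=\widetilde P(e_1,e_2,se_2-te_1)$ for some polynomial $\widetilde P$ and some $N\ge0$. If $N>0$, setting $e_1=0$ shows that $\widetilde P$ is divisible by its first variable. We may therefore take $N=0$. Homogeneity follows by scaling $e$.

With $\nu=\Delta^{-1/3}$ we have $\det(e,\Pi_F(e,e))=\nu^{12}P$. Thus (7) expresses $\nu''$ as a polynomial in $(x,\nu,\nu')$. Along the rays from a point, this is an ordinary differential system depending analytically on the ray. Hence $\nu$ and $\Gamma_F$ are analytic. The same argument applies to $F''=F'\Gamma_F$. □

Call a local parametrization $x=X(\xi,\eta)$ *adapted* if
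$$P(X,X'e)=(\det X')^2P_0(e)$$
for a cubic form $P_0$ with constant coefficients. In such coordinates we write $e=(a,b)$ and
$$G=F\circ X,\qquad\lambda=(\det X')^{-1/3},\qquad\mu=(\det G')^{-1/3}.$$
By the chain rule, the product of $F$ becomes $\Gamma_G-\Gamma_X$, and $\Delta=\lambda^3/\mu^3$. Therefore
$$\det\big(e,(\Pi_G-\Pi_X)(e,e)\big)=\mu^{12}\lambda^{-15}P_0(e). \tag{8}$$

The next lemma is the main step. Step 1 of its proof is a form of the classical fact that algebraic three-webs are hexagonal [10]. Step 2 is related to the functional equation solved in [11].

**Lemma 4.** *Suppose that (6) holds on a disc contained in $\Omega_0$. Then the discriminant of the binary cubic $P(x,\cdot)$ vanishes throughout the disc.*

**Proof.** Suppose not. By Lemma 3, we may work in a small complex neighborhood on which the discriminant and $K$ are nowhere zero.

*Step 1: adapted coordinates.* A binary cubic with distinct roots is a difference of two cubes. After rescaling, we obtain a holomorphic frame $X_1,X_2$ with
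$$P(x,aX_1+bX_2)=(a^3-b^3)\det(X_1,X_2)^2.$$
Write $\partial_{X_i}X_j=\sum_k\gamma_{ij}^kX_k$ and $w_i=\gamma_{i1}^1+\gamma_{i2}^2$. Put $\gamma^k=\gamma_{11}^ka^2+(\gamma_{12}^k+\gamma_{21}^k)ab+\gamma_{22}^kb^2$. Then (6) becomes
$$-3a^2\gamma^1+3b^2\gamma^2+2(a^3-b^3)(w_1a+w_2b)=0.$$
Comparing coefficients gives
$$\gamma_{12}^2=\gamma_{21}^2=\tfrac12\gamma_{11}^1=\tfrac13w_1,\qquad \gamma_{12}^1=\gamma_{21}^1=\tfrac12\gamma_{22}^2=\tfrac13w_2,\qquad\gamma_{22}^1=\gamma_{11}^2=:\varphi.$$
The frame therefore commutes. It is the coordinate frame of an adapted $X$ with $P_0=a^3-b^3$ and $\Pi_X(e,e)=\varphi\cdot(b^2,a^2)$. By (8), $\Pi_G(e,e)=\psi\cdot(b^2,a^2)$, where
$$(\psi-\varphi)\lambda^{15}=\mu^{12}. \tag{9}$$
Equation (7) gives
$$\lambda_{\xi\xi}=\varphi\lambda_\eta-\varphi_\eta\lambda,\qquad\lambda_{\xi\eta}=\varphi^2\lambda,\qquad\lambda_{\eta\eta}=\varphi\lambda_\xi-\varphi_\xi\lambda. \tag{10}$$
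Equating mixed third derivatives and putting $\Phi=\frac32\varphi$, we obtain
$$\Phi_{\xi\xi}=-(\Phi^2)_\eta,\qquad\Phi_{\eta\eta}=-(\Phi^2)_\xi. \tag{11}$$
The same equations hold for $\mu$, $\psi$ and $\Psi=\frac32\psi$.

*Step 2: meromorphic continuation.* Let $\omega=\exp(2\pi i/3)$. For $j=0,1,2$ put
$$\tau_j=\omega^j\xi+\omega^{-j}\eta,\qquad p_j=\tfrac13\big(\Phi^2-\omega^{-j}\Phi_\xi-\omega^j\Phi_\eta\big).$$
Then
$$\Phi^2=\sum p_j,\qquad d\Phi=-\sum p_j\,d\tau_j. \tag{12}$$
The substitution $(\xi,\eta)\mapsto(\omega\xi,\omega^{-1}\eta)$ preserves (9)–(11) and permutes the indices. So it suffices to compute with $j=0$.

By (11), $(\partial_\xi-\partial_\eta)p_0=0$, so $p_0$ depends only on $\tau_0$. With $D=\partial_\xi+\partial_\eta$, equation (11) also gives
$$D^2\Phi=2\Phi_{\xi\eta}-2\Phi D\Phi,\qquad D\Phi_{\xi\eta}=4\Phi^2D\Phi-2\Phi_\xi^2-2\Phi_\eta^2.$$
Since $Dp_0=2p_0'$, we get $3p_0'=2\Phi D\Phi-\Phi_{\xi\eta}$, and then
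$$p_0''-6p_0^2=\tfrac23\big(\Phi\Phi_{\xi\eta}-\Phi_\xi\Phi_\eta-\Phi^4\big).$$
The right side is invariant under the substitution, so it equals $p_j''-6p_j^2$ for every $j$. It is thus a function of $\tau_0$ alone and also of $\tau_1$ alone, and so it is constant.

A nonconstant solution of $p''=6p^2+\text{const}$ is a translate of a possibly degenerate Weierstrass function
$$\tau^{-2}+\sum_{w\in\Lambda\setminus\{0\}}\big((\tau-w)^{-2}-w^{-2}\big),$$
where $\Lambda\subset\mathbb C$ is a discrete subgroup of rank $0$, $1$ or $2$. Such a solution has poles and is determined by them. By (12), $\Phi=\sum f_j(\tau_j)$, where $f_j$ is meromorphic on $\mathbb C$ with simple poles of residue $1$ at the poles of $p_j$. The same applies to $\Psi$, with functions $\tilde p_j$.

*Step 3: $p_j$ and $\tilde p_j$ have the same poles.* Suppose that exactly one of $p_0,\tilde p_0$ has a pole at $\tau_*$. Choose a complex line $\xi-\eta=\text{const}$ that meets the original neighborhood. By avoiding countably many lines, we ensure that the terms of $\Phi$ and $\Psi$ with $j=1,2$ are regular at its point $\tau_0=\tau_*$.

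On this line, with parameter $\tau=\tau_0$, equation (10) implies
$$2\lambda''=\varphi\lambda'+(\varphi^2-\varphi')\lambda,$$
and likewise for $(\mu,\psi)$. Continue $\lambda$ and $\mu$ along a path that avoids the poles and approaches $\tau_*$ radially. Identity (9) persists.

At a regular point, a nonzero solution vanishes to order $0$ or $1$. At a simple pole of $\varphi$ with residue $\frac23$, the equation is regular singular. Its indicial equation is $2r(r-1)=\frac23r+\frac{10}9$, with roots $-\frac13$ and $\frac53$. By the Frobenius method [12], every nonzero solution is asymptotic to a nonzero multiple of $(\tau-\tau_*)^r$ for one of these roots.

Since $\psi-\varphi$ has a simple pole, the exponents of $\lambda$ and $\mu$ satisfy $15r_\lambda-1=12r_\mu$ by (9).

- If $\varphi$ has the pole, the left side is $-6$ or $24$, and the right side is $0$ or $12$.
- If $\psi$ has the pole, the left side is $-1$ or $14$, and the right side is $-4$ or $20$.

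Both cases are impossible.

*Step 4: conclusion.* Each $p_j-\tilde p_j$ is now constant. By (12), $h=\Psi-\Phi$ is affine and $k=\Psi^2-\Phi^2$ is constant. Also $h\ne0$ by (9). Substituting $\Phi=\frac12(k/h-h)$ in the first equation of (11) gives
$$2kh_\xi^2+h_\eta(h^4-k^2)=0.$$
If $h$ were nonconstant, this would force $h_\eta=0$, and the second equation would force $h_\xi=0$. Hence $h$, $\varphi$ and $\psi$ are constant.

By (9), $\mu$ is a constant multiple of $\lambda^{5/4}$. Put $\chi=\psi-\varphi\ne0$ and $\sigma=(\sigma_1,\sigma_2)=d\log(\mu/\lambda)=\frac14d\log\lambda$. Comparing (10) for $\lambda$ and for $\mu$ gives
$$\sigma_1^2=\chi\sigma_2,\qquad\sigma_2^2=\chi\sigma_1.$$
If $\sigma\equiv0$, the middle equation of (10) gives $\varphi=\psi=0$, which is impossible. At a point where $\sigma\ne0$, both components are nonzero, so $\sigma_1\sigma_2=\chi^2$.

The product of $F$ is $e^2=\chi\cdot(b^2,a^2)-2\sigma(e)e$. At that point its commutator is
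$$[L_{(1,0)},L_{(0,1)}]=\begin{pmatrix}\sigma_1\sigma_2-\chi^2&\sigma_2^2-\chi\sigma_1\\ \chi\sigma_2-\sigma_1^2&\chi^2-\sigma_1\sigma_2\end{pmatrix}=0.$$
This contradicts $K\ne0$. □

**Theorem 1.** *Let a planar operator $F$ satisfy $(H_1)$. Then $(H_2)$ holds if and only if, near every point of a dense open subset of $\Omega_0$, the operator is affinely equivalent to one in Table 1.*

**Table 1.** The exceptional planar systems. Here $g=g(t)$ and $\beta$ is a real constant.

| Type | $F(s,t)$ | Condition |
|---|---|---|
| I | $(s/t+\beta t^{13},\ 1/t)$ | none |
| II | $(sg,\ g)$ | $(gg')^3(gg''-2g'^2)=\beta$ |
| III | $(s/t,\ g)$ | $g'^3(tg''+2g')=\beta t^6$ |
| IV | $(sg/t,\ g)$ | $(gg')^3(tgg''-2tg'^2+2gg')=\beta t^6$ |

**Proof.** Assume $(H_2)$, and work on a disc in $\Omega_0$.

*Reduction to triangular form.* For fixed $x$, the points $(e_1:e_2:se_2-te_1)$ form a projective line. As $x$ varies, these lines fill an open set of real lines. A square-free ternary cubic meets a generic line in three distinct complex points. Hence Lemmas 3 and 4 show that $P=0$ or $P=\theta^2\theta'$, where $\theta,\theta'$ are nonzero real linear forms in $e_1,e_2,se_2-te_1$.

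Suppose that $P\ne0$. Such linear forms are the 1-forms $\ell\,d\ell'-\ell'\,d\ell$ with $\ell,\ell'$ affine. They constitute the second exterior power of the three-dimensional space of affine functions. That space therefore has a basis $\ell_0,\ell_1,\ell_2$ such that, with $\xi=\ell_1/\ell_0$ and $\eta=\ell_2/\ell_0$,
$$\theta=\ell_0^2\,d\eta,\qquad \theta'=\ell_0^2\,d\xi\ \text{ or }\ \theta'\in\mathbb R\theta.$$
Discard the set $\ell_0=0$. The parametrization $X(\xi,\eta)$ is projective, and $\det X'$ is a constant multiple of $\ell_0^3$. So $X$ is adapted, with $P_0$ a multiple of $ab^2$ or of $b^3$. Moreover $\Pi_X=0$, and $\lambda$ is affine by (7).

By (8), $\Pi_G(e,e)$ equals $\psi\cdot(-2ab,b^2)$ or $\psi\cdot(b^2,0)$, where $\psi\lambda^{15}$ is a nonzero constant multiple of $\mu^{12}$. In the first case, (7) gives
$$\mu_{\xi\xi}=0,\qquad\mu_{\xi\eta}=\psi_\xi\mu-\psi\mu_\xi.$$
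In the second case, it gives
$$\mu_{\xi\xi}=\mu_{\xi\eta}=0,\qquad\mu_{\eta\eta}=\psi\mu_\xi-\psi_\xi\mu.$$
In either case, differentiating the last equation in $\xi$ yields $\psi_{\xi\xi}=0$. Thus $\psi,\lambda,\mu$ have degree at most one in $\xi$, and $\deg\psi+15\deg\lambda=12\deg\mu$. All three degrees must be zero.

If $P=0$, take $X$ linear. Then $\Pi_X=\Pi_G=0$ and $\mu$ is affine, so we can again make $\lambda$ and $\mu$ independent of $\xi$.

In every case, the formula for $\Gamma_G$ in Lemma 2 now shows that $G_{\xi\xi}=0$ and that $G_{\xi\eta}$ is parallel to $G_\xi$. So $G_\xi$ depends only on $\eta$ and has constant direction. The same holds for $X$. After linear changes of variables,
$$F(s,t)=\big(sh(t)+k(t),\ g(t)\big). \tag{13}$$

*The triangular systems.* For (13), direct calculation gives
$$K=\frac{h'}h\Big(\frac{g''}{g'}-\frac{h'}h\Big)\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad P=e_2^2\big(Ae_1+(sB+C)e_2\big), \tag{14}$$
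where
$$(A,B,C)=(hg')^3\big(hg''-2h'g',\ \ h'g''-g'h'',\ \ k'g''-g'k''\big).$$
Thus (6) holds exactly when $B$, $C$ and $A+tB$ are constant. Their vanishing means, respectively, that $h$, $k$ and $th$ are affine functions of $g$. In particular, if $C=0$, then $k$ can be removed by an affine map of the target.

If $B\ne0$, translate $t$ and $s$ so that $A+tB=C=0$. Discard the line $t=0$. We may then take $k=0$, and $th=1$ or $th=g$. The remaining equation $A=-Bt$ gives type III or IV.

If $B=0$, then $h$ is affine in $g$. It is nonconstant because $K\ne0$, so we may take $h=g$. There are two subcases.

- If $A\ne0$, a shear $s\mapsto s+\text{const}\cdot t$ makes $C=0$. This gives type II.
- If $A=0$, then $1/g$ is affine, and we may take $g=1/t$. Now $C=-t^{-13}(t^2k')'$. So $k=\beta t^{13}$ up to an affine function of $g$, which is type I.

Conversely, $B$, $C$ and $A+tB$ are constant for each entry of Table 1. So (6) holds on a dense subset of $\Omega_0$, which implies $(H_2)$. □

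The loss of order also occurs along whole sequences of iterates.

**Proposition 1.** *Let a planar operator satisfy $(H_1)$. For each $x_*$ in a dense open subset of $\{\det K\ne0\}$, take $c=F(x_*)$. If $u$ avoids at most eight lines through the origin and $x_0=x_*+\delta u$ with $\delta\ne0$ small enough, then $x_n\to x_*$ and*
$$c_1\|x_n-x_*\|^5\le\|x_{n+1}-x_*\|\le c_2\|x_n-x_*\|^5\qquad(n\ge0),$$
*with $c_1,c_2>0$. In particular, the computational order of convergence tends to five.*

**Proof.** By Theorem 1 and (14), equation (6) cannot hold on a nonempty open subset of $\{\det K\ne0\}$. So the quartic $q(e)=\partial_eP(x_*,e)$ is nonzero for $x_*$ in a dense open subset. Let $q(u)q(Ku)\ne0$.

Since $\operatorname{tr}K=0$, we have $K^2=-(\det K)I$. Thus $K$ acts on the projective line as an involution. Choose a Riemannian distance that it preserves. Let $U$ be a compact neighborhood of $\{[u],[Ku]\}$ on which $q\ne0$, and put $\varepsilon_n=x_n-x_*$.

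If $\varepsilon_n$ is small and $[\varepsilon_n]\in U$, then (4) and (5) give the stated bounds. They also give
$$\|\varepsilon_{n+1}\|\le\tfrac12\|\varepsilon_n\|,\qquad\operatorname{dist}([\varepsilon_{n+1}],[K\varepsilon_n])\le c_3\|\varepsilon_n\|.$$
By induction, $\operatorname{dist}([\varepsilon_n],[K^nu])\le2c_3\|\varepsilon_0\|$. So the directions stay in $U$ when $\delta$ is small. □

## 4. Analysis for Convex Potentials

In this section we assume:

- $(E)$ $F=\operatorname{grad}f$, where $f\in C^\infty(\Omega)$, $\Omega\subset\mathbb R^m$, $m\ge2$, and $f''$ is positive definite.

Let $\langle u,v\rangle=f''(x)(u,v)$ be the Hessian metric, with norm $|\cdot|$. The tensor $C(u,v,w)=f'''(u,v,w)=\langle uv,w\rangle$ is symmetric. The Levi-Civita connection and its curvature are (see [8])
$$\nabla_u=\partial_u+\tfrac12L_u,\qquad R(u,v)=-\tfrac14[L_u,L_v].$$
Thus $J_ev=-4R(v,e)e$, and $\Omega_0$ is the set where the curvature is nonzero. Put
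$$Q(e)=f''''(e,e,e,e)+3|e^2|^2.$$
The metric gradient of $Q$ with respect to $e$ is $4S(e)$. The tensor $\nabla C$ is symmetric, and
$$(\nabla C)(e,e,e,e)=Q(e)-\tfrac92|e^2|^2. \tag{15}$$

We write $C(e)=C(e,e,e)$ and $(u\wedge v)w=\langle v,w\rangle u-\langle u,w\rangle v$. A skew operator $A$ *annihilates* a polynomial $p$ if $p'(e)Ae=0$ for all $e$.

**Lemma 5.** *Let a family of skew operators $A$ on $\mathbb R^m$, $m\ge2$, annihilate a cubic form $p$. If, for some $\tau$, the vectors $A\tau$ span a space of dimension $m-1$, then $p=0$.*

**Proof.** The orbit of $\tau$ under the compact group of isometries preserving $p$ is open and closed in a sphere. So $p$ is constant on that sphere. Since $p$ is odd and homogeneous, it is zero. □

The next lemma will be applied both to $\Omega$ and to level surfaces of $f$.

**Lemma 6.** *Let a Riemannian manifold of dimension at least two carry a smooth symmetric tensor $C(u,v,w)=\langle uv,w\rangle$. Suppose that $\nabla C$ is symmetric and that*
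$$(\nabla C)(e,e,e,e)=3\rho|e|^4-\tfrac92|e^2|^2,\qquad R(u,v)=-\tfrac14[L_u,L_v]+\kappa\,u\wedge v,$$
*where $\rho$ is a smooth function and $\kappa\ge0$ is constant. At a point where $C\ne0$, let $n$ be a unit vector with $n^2=\mu n$. Then every eigenvalue $\lambda$ of $L_n$ on $n^\perp$ satisfies*
$$\lambda(\mu-\lambda)=-\kappa/20.$$

**Proof.** By polarization, the covariant derivative of the product is
$$(\nabla_wL)_uv=\sum_{\rm cyclic}\big(\rho\langle u,v\rangle w-\tfrac32(uv)w\big). \tag{16}$$
In particular,
$$(\nabla_vC)(e)=3\rho|e|^2\langle v,e\rangle-\tfrac92\langle ve,e^2\rangle. \tag{17}$$
By (16), modulo terms symmetric in $u$ and $v$,
$$\nabla_u\langle ve,e^2\rangle\equiv2\rho\langle u,e\rangle\langle v,e^2\rangle-\tfrac32\langle u(ve),e^2\rangle.$$
The Ricci identity reads $(\nabla^2_{u,v}C-\nabla^2_{v,u}C)(e)=-3\langle R(u,v)e,e^2\rangle$. With $r=\operatorname{grad}\rho$, it therefore gives
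$$\langle A_{uv}e,e^2\rangle=-|e|^2\langle(u\wedge v)e,r\rangle,\qquad A_{uv}=2[L_u,L_v]+(3\rho+\kappa)\,u\wedge v. \tag{18}$$

*The function $\rho$ is locally constant.* Decompose $C(e)=C_0(e)+|e|^2\langle\tau,e\rangle$, with $C_0$ harmonic. Skew operators respect this decomposition. So (18) shows that $A_{uv}$ annihilates $C_0$ and that $A_{uv}\tau=-3(u\wedge v)r$.

On the open set where $r\ne0$, we conclude that $\tau\ne0$ and, by Lemma 5, that $C_0=0$. There the polynomial $(\nabla_vC)(e)$ is divisible by $|e|^2$. By (17), so is $e^3$. However, modulo $|e|^2$,
$$e^2\equiv\tfrac23\langle\tau,e\rangle e,\qquad e^3\equiv\tfrac49\langle\tau,e\rangle^2e.$$
This is impossible, because $|e|^2$ is irreducible over $\mathbb R$. Hence $r=0$ everywhere, and every $A_{uv}$ annihilates $C$.

*Transport along a geodesic.* Extend $n$ as the unit tangent of a geodesic, and use a parallel frame. By (16), $(n^2)'=3\rho n-\frac92L_nn^2$. The component of $n^2$ orthogonal to $n$ thus solves a homogeneous linear equation, so it stays zero. On $n^\perp$, equation (16) gives $L_n'=\rho I-\frac32\mu L_n-3L_n^2$. By uniqueness, $L_n$ stays diagonal in its initial eigenbasis, and
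$$\mu'=3\rho-\tfrac92\mu^2,\qquad\lambda'=\rho-\tfrac32\mu\lambda-3\lambda^2. \tag{19}$$
In particular, $\mu$ and $\lambda$ are analytic along the geodesic.

Let $z$ be a unit eigenvector for $\lambda$. Then $A_{zn}n=kz$, where
$$k=2\lambda(\mu-\lambda)+3\rho+\kappa.$$
Differentiating $\langle A_{zn}e,e^2\rangle=0$ at $e=n$ in the direction $z$ gives $(2\lambda-\mu)k=0$. By analyticity, one factor vanishes identically. We claim that in both cases
$$\rho=6\lambda(\mu-\lambda). \tag{20}$$

If $\mu\equiv2\lambda$, then (19) gives $\rho=6\lambda^2$, which is (20). If $k\equiv0$, then $\lambda(\mu-\lambda)$ is constant, and (19) gives
$$0=k'=2(\mu+\lambda)\big(\rho-6\lambda(\mu-\lambda)\big).$$
So either (20) holds or $\lambda\equiv-\mu$. In the latter case $\mu$ is constant, so $\rho=\frac32\mu^2$ and $0=k=\frac12\mu^2+\kappa$. Since $\kappa\ge0$, we get $\mu=\lambda=\rho=0$, and (20) holds again.

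By (20), $k=\frac{10}3\rho+\kappa$ is the same for all the eigenvalues. If $k\ne0$, the vectors $A_{zn}n$ span $n^\perp$, and Lemma 5 gives $C=0$. Therefore $0=k=20\lambda(\mu-\lambda)+\kappa$. □

**Theorem 2.** *Assume $(E)$.*

*(i) If $Q(e)$ is a multiple of $|e|^4$ at every point of an open set, then the Hessian metric is flat on that set.*

*(ii) If $(H_2)$ holds, then $\dim\ker J_e\ge2$ at every point and for every $e\ne0$. In particular, every direction lies in a plane of zero sectional curvature. For $m=2$, condition $(H_2)$ is equivalent to flatness.*

**Proof.** (i) By (15), Lemma 6 applies with $\kappa=0$. Fix a point, and let $V$ be an ideal of the algebra on which $C$ is nonzero. Let $n$ maximize $C$ on the unit sphere of $V$. Then $n^2=\mu n$ with $\mu>0$.

The second-order condition for a maximum gives $\lambda\le\mu/2$ for the eigenvalues of $L_n$ on $V\cap n^\perp$. By Lemma 6 they are all zero. Orthogonal complements of ideals are ideals, so $\mathbb Rn$ and $V\cap n^\perp$ are ideals.

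Start with the whole algebra and repeat. This splits it into one-dimensional ideals and an ideal with zero product. The algebra is therefore associative.

(ii) Suppose that $\ker J_e=\mathbb Re$ for some pair $(x,e)$. The same holds for all nearby pairs, so $(H_2)$ makes $S(e)$ parallel to $e$ for those pairs. This is a polynomial condition on $e$. It therefore holds for all $e$, at every point near $x$.

At those points $Q$ is constant on spheres. By (i), $J_e=0$, which contradicts $m\ge2$. Finally, if $m=2$ and $\dim\ker J_e\ge2$, the curvature vanishes. Flatness implies $(H_2)$ by Lemma 1. □

Call two potentials *equivalent* if they differ by an invertible affine change of variables, a positive factor and an added affine function. Below, $x=(t,y)\in\mathbb R\times\mathbb R^{m-1}$, and $\|y\|$ is the Euclidean norm.

**Theorem 3.** *Assume $(E)$ with $m=3$. Then $(H_2)$ holds if and only if, near every point of a dense open subset of $\Omega_0$, the potential is equivalent to one of the following:*

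*(a) $(t^2+\|y\|^2)^{d/2}$ on $x\ne0$, with $d>1$ and $d\ne2$;*

*(b) $(t^2-\|y\|^2)^{d/2}/(d(d-1))$ on $t>\|y\|$, with $d<1$ and $d\ne0$;*

*(c) $-\log(t^2-\|y\|^2)$ on $t>\|y\|$;*

*(d) $t\log t+\|y\|^2/t$ on $t>0$;*

*(e) $\exp(t+\|y\|^2)$.*

*In every dimension $m\ge3$, these potentials satisfy $(H_2)$ and are nowhere flat.*

**Proof.** *Sufficiency.* Each listed potential has a unit field $E$, meaning that $L_E=I$. It is $x/(d-2)$ in (a)–(d), with $d=0$ in (c) and $d=1$ in (d). It is $(1,0)$ in (e). In particular, $J_eE=0$.

For any product with a unit, put $\epsilon=|E|^{-2}$. Let $u*v=L^*_uv$ be the orthogonal projection of $uv$ onto $E^\perp$. On $E^\perp$ we have
$$uv=u*v+\epsilon\langle u,v\rangle E,\qquad[L_u,L_v]=[L_u^*,L_v^*]+\epsilon\,u\wedge v. \tag{21}$$

Any point can be moved to the axis $y=0$ by an affine map that preserves $f$ up to an affine function. Use a rotation in (a), a Lorentz transformation in (b) and (c), the map $(t,y)\mapsto(t,y+tv)$ in (d), and $(t,y)\mapsto(t-2v\cdot y-\|v\|^2,y+v)$ in (e).

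On the axis, $C$ and $Q$ are invariant under the orthogonal group of $E^\perp$. Hence $S(e)\in\operatorname{span}(e,E)\subset\ker J_e$, which proves $(H_2)$. The same invariance gives $u*v=0$, so the curvature is nonzero by (21).

*Necessity, Step 1: the curvature has an axis.* Assume $(H_2)$. The formula
$$\mathcal R(u\wedge v,w\wedge z)=\langle[L_u,L_v]z,w\rangle$$
defines a symmetric form on $\Lambda^2\mathbb R^3$, and $\langle J_ev,w\rangle=\mathcal R(v\wedge e,w\wedge e)$. Every plane in $\Lambda^2\mathbb R^3$ has the form $\mathbb R^3\wedge e$. By Theorem 2, $\mathcal R$ is degenerate on each such plane, so its rank is at most one.

Locally on $\Omega_0$, there are therefore a smooth unit field $n$ and a function $k\ne0$ with
$$[L_u,L_v]=k\,\bar u\wedge\bar v, \tag{22}$$
where the bar denotes projection onto $n^\perp$. For $\bar e\ne0$, this gives $\ker J_e=\operatorname{span}(e,n)$. This plane contains $S(e)$, so $Q$ is invariant under rotations about $n$. In particular, for $v\perp n$:

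- $Q(v)$ is a multiple of $|v|^4$;
- $Q(an+v)$ has no term linear in $a$.

The symmetric operator $L_n$ commutes with every $L_u$, and hence with the rotation generator in (22). Thus $L_nn=\mu n$ and $L_n=\lambda I$ on $n^\perp$. The identity $[L_v,L_n]n=0$ gives $\lambda(\mu-\lambda)=0$.

*Step 2: $\lambda$ cannot vanish on an open set.* Suppose it does, and put $\theta=\langle n,\cdot\rangle$. Then $C(n,\cdot,\cdot)=\mu\,\theta\otimes\theta$. The absence of a linear term in $Q(an+v)$ now means that $f''''(n,\cdot,\cdot,\cdot)$ vanishes on $n^\perp$.

Differentiating $C(n,\cdot,\cdot)=\mu\,\theta\otimes\theta$ along $w\perp n$ therefore gives $C(\partial_wn,u,v)=0$ for $u,v\perp n$. So the projection $p$ of $\partial_wn$ onto $n^\perp$ has $L_p=0$, and $p=0$ by (22). Also $2\langle\partial_wn,n\rangle=-C(w,n,n)=0$. It follows that $\partial_wn=0$ and $\partial_w\theta=C(w,n,\cdot)=0$.

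Thus $\ker\theta$ is integrable, and its leaves are pieces of affine planes. Since $n^\perp$ is a subalgebra, the restriction of $f$ to a leaf has the restricted product and the restricted form $Q$. By Theorem 2(i), that product is associative. This contradicts (22).

*Step 3: homogeneity.* On a dense open subset of $\Omega_0$ we now have $\lambda=\mu\ne0$. Work on a small ball in that subset. There $E=n/\lambda$ is a unit field, that is, $f'''(E,\cdot,\cdot)=f''$. Differentiation gives
$$f''''(E,w,u,v)+C(\partial_wE,u,v)=C(w,u,v). \tag{23}$$
So $(\partial_wE)u$ is symmetric in $u$ and $w$. Taking $u=E$ gives $\partial_wE=pw$, where $p=\partial_EE$. The symmetry then reads $[L_u,L_w]p=0$, so $p$ is parallel to $E$ by (22).

Hence $E'=\alpha I$. Equality of mixed partial derivatives makes $\alpha$ constant. It follows that $\partial_Ef-(1+2\alpha)f$ has zero Hessian and is affine.

If $\alpha\ne0$, translate so that $E=\alpha x$, and put $d=2+1/\alpha\ne2$. After passing to an equivalent potential, there are four cases.

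1. If $\alpha=0$, then $E=(1,0)$ and $\partial_tf=f$. Thus $f=\exp(t+\phi(y))$ and $E^\perp=\ker df$.
2. If $d=1$, then $f'(x)x-f$ is a linear function $t=f''(x,x)>0$. Thus $f=t\log t+t\phi(y/t)$ and $E^\perp=\ker dt$.
3. If $d=0$, then $f'(x)x=-f''(x,x)$ is a negative constant, which we scale to $-2$. Put $q=\exp(-f)$.
4. Otherwise, $f$ is homogeneous of degree $d$, and $d(d-1)f=f''(x,x)>0$. Put $q=(d(d-1)f)^{2/d}$.

In cases 3 and 4, $q$ is homogeneous of degree two and $E^\perp=\ker df=\ker dq$.

*Step 4: $C$ vanishes on $E^\perp$.* By (23), $f''''(E,\cdot,\cdot,\cdot)=(1-\alpha)C$. For $v\perp E$, the coefficient of $a$ in $Q(aE+v)$ is therefore
$$4(1-\alpha)C(v)+12C(v)=4(4-\alpha)C(v).$$
By Step 1, this proves the claim unless $\alpha=4$.

If $\alpha=4$, then $d=\frac94$. Let $\Sigma$ be a level surface of $f$. Its normal is $E$, with $\nabla E=\frac92I$, and $|E|^2=45f$ is constant on it. Its second fundamental form is $-\frac92\epsilon\langle u,v\rangle E$. The Gauss equation and (21) give
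$$R^\Sigma(u,v)=-\tfrac14[L_u^*,L_v^*]+20\epsilon\,u\wedge v.$$
For tangent vectors we also have
$$(\nabla^\Sigma_wC)(v)=(\nabla_wC)(v)-\tfrac{27}2\epsilon\langle w,v\rangle|v|^2,\qquad|v^2|^2=|v*v|^2+\epsilon|v|^4.$$
By (15) and Step 1, $\Sigma$ satisfies the hypotheses of Lemma 6 with the product $*$ and $\kappa=20\epsilon$.

Suppose that $C$ is nonzero on some tangent plane of $\Sigma$. Apply Lemma 6 to a maximizer of $C$ on the unit circle of that plane. As the dimension is two, the conclusion says that $[L_u^*,L_v^*]=-\epsilon\,u\wedge v$. By (21), this contradicts (22). The claim follows.

*Step 5: identification.* In cases 1 and 2, Step 4 gives $\phi'''=0$. Since $\phi''$ is positive definite, we obtain (e) and (d).

In cases 3 and 4, homogeneity gives $q'''(x,\cdot,\cdot)=0$. On $\ker df$, the forms $q''$ and $q'''$ equal $f''$ and $f'''$ multiplied by $dq/df$. So $q'''=0$, and $q$ is a quadratic form.

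We have $q(x)>0$. On the $q$-orthogonal complement of $x$, the form $q$ has the sign of $dq/df$, which is the sign of $d-1$. Hence $q$ is positive definite for $d>1$ and Lorentzian for $d<1$. This gives (a), (b) and (c). □

**Remark 1.** For the potentials (a)–(e), formula (21) gives $\ker J_e=\operatorname{span}(e,E)$ whenever $e$ is not parallel to $E$. The bound in Theorem 2(ii) is therefore attained in every dimension $m\ge3$.

## 5. Examples

All calculations in this section are exact.

**Example 1.** For the operator (3), formula (14) gives $K\ne0$ and $P=-k(k+1)t^{k-13}e_2^3$. Hence
$$\partial_eP=-k(k+1)(k-13)\,t^{k-14}e_2^4.$$
By (4) and (5), this proves the claim made in the Introduction. Two further nonassociative systems of order six are $(st^{5/8},t^{5/8})$, of type II, and $(s/t,t^{5/2})$, of type III.

**Example 2.** Decoupled systems and holomorphic maps of one complex variable have associative products. So do planar maps that are positively homogeneous of degree $d\ne1$. Indeed, $x/(d-1)$ is then a unit, and every two-dimensional algebra with a unit is associative. All these systems have order six wherever $(H_1)$ holds. This includes the decoupled Example 2 of [1], despite the value $5.1238$ in Table 5 there.

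**Example 3.** Example 5 of [1] is the cyclic system $x_j^2x_{j+1}=1$ in $100$ unknowns, with reported order $6.2193$. The starting vector there has equal components, so the iteration reduces to the scalar equation $t^3=1$. The order at the root $(1,\dots,1)$ is in fact five.

To see this, let $v_\omega=(\omega^j)_j$ for $\omega^{100}=1$. At the root,
$$v_\omega v_\zeta=\frac{2(1+\omega+\zeta)}{2+\omega\zeta}\,v_{\omega\zeta},\qquad T(v_\omega)=\frac{6\omega}{2+\omega^3}\,v_{\omega^3}.$$
For $e=v_i$ we obtain
$$S(e)=\frac{6i(3+4i)}{2-i}\,v_{-i},\qquad J_ev_{-i}=\Big(\frac{-4i(1+2i)}{2+i}-\frac43\Big)v_i.$$
The two terms in parentheses have moduli $4$ and $\frac43$. So the real polynomial map $e\mapsto J_eS(e)$ is not identically zero, and Lemma 1 applies.

## 6. Conclusions

Method (2) has order at least five under $(H_1)$, and order six for every right-hand side is a rigid property. In the plane, it forces the operator to be associative or, generically and locally, one of four triangular types. For convex potentials in three variables, the corresponding alternatives are flatness and the five rotationally symmetric models of Theorem 3. For convex potentials in higher dimensions, we proved a sharp curvature obstruction but not a classification. General operators in three or more variables also remain unclassified.
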